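# Graphical Model-based Clustering with Overlapping Clusters: One Spanning Tree Fails, Two Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical models have been proposed as a way to cluster data without specifying component distributions. Existing guarantees concern the Bayesian spanning forest and require the sampled clusters to be perfectly separated. This article treats a fixed mixture with overlapping components, the setting in which misspecified mixture models break down. The outcome depends on the graph. With one spanning tree per cluster and smooth components, the posterior either has polynomially many clusters or becomes independent of the true labels, for all hyperparameters and however small the overlap. With two spanning trees per cluster and a prior penalty on cluster sizes, the posterior concentrates on the true number of clusters, for connected components of arbitrary shape, once the overlap is below a constant. For smooth components with Bayes error $R^*$, its misclassification rate is $O((R^*)^{1-\epsilon})$. For balanced spherical Gaussians with large fixed separation, the Bayes estimator comes within a factor $1+\epsilon$ of $R^*$, and one choice of bandwidth gives calibrated membership probabilities.

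**Keywords:** Bayes error; Calibration; Misspecified model; Node partition; Number of clusters; Phase transition.

## 1. Introduction

Model-based clustering gives a posterior distribution on partitions, and with it an estimate of the number of clusters. With mixture likelihoods this estimate is fragile. Dirichlet process mixtures can be inconsistent even when the component family is correct (Miller and Harrison, 2014). When the family is slightly wrong, the posterior number of components of a finite mixture diverges (Cai, Campbell and Broderick, 2021). Both failures occur for samples from one fixed distribution.

Proposed remedies include coarsening the likelihood (Miller and Dunson, 2019) and merging fitted components (Aragam et al., 2020). Others define clusters as functionals of an estimated density (Bariletto and Walker, 2026; Li and Wade, 2026).

Graphical model-based clustering instead ties the points of each cluster together by a latent connected graph. In the Bayesian spanning forest (BSF) of Duan and Roy (2024), this graph is a tree. Zheng, Duan and Roy (2024) proved that the BSF posterior can be consistent under misspecification. Their conditions force every between-cluster distance to exceed every within-cluster distance, which excludes any fixed overlapping mixture. They ask whether the theory extends to a positive Bayes error, and to graphs other than trees. They also suggest that the restriction to trees matters little, since only connectivity determines the partition.

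We show that the answer to the first question depends on the second. Give each cluster a union of $m$ spanning trees, so that $m=1$ is the BSF. There are four contributions.

1. For $m=1$, the posterior fails on every fixed mixture of two or more smooth, connected components. No bandwidth, prior on the number of clusters or hyperprior repairs this (Theorem 3.2).
2. For $m=2$, and for every real $m>1$, the posterior is consistent for the number of clusters when the overlap is below a constant. The components need no parametric form, convexity or density (Theorem 3.3).
3. For smooth components, the misclassification rate matches the Bayes error up to an arbitrarily small loss in the exponent (Theorem 4.1).
4. We characterize the limit of the posterior by a variational problem (Theorem 3.4). For spherical Gaussians this gives the Bayes error with leading constant one, and identifies the bandwidth at which the posterior is calibrated (Theorem 4.3).

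The closest precursor of the negative result is Avena et al. (2022). They study the same forest measure on a complete graph with two communities and two edge weights, and find that detection needs a weight ratio above $\sqrt n$. On the positive side, Schiebinger, Wainwright and Yu (2015) and García Trillos, Hoffmann and Hosseini (2021) compare overlap with indivisibility to analyze spectral embeddings, with the number of clusters given. Our condition follows that idea. Our size penalty is the balance term of modularity, whose maximizers Davis and Sethuraman (2018) study under a prescribed bound on the number of clusters. Unions of a few random spanning trees were used to approximate graph cuts by Goyal, Rademacher and Vempala (2009).

## 2. Graphical model-based clustering

### 2.1 Notation

The data $y^{(n)}=(y_1,\dots,y_n)$ lie in $\mathbb R^p$, with $p$ fixed. A partition $\mathcal V=(V_1,\dots,V_K)$ of $[n]$ is unordered and has sizes $n_k=|V_k|$. The distance $d_H$ between two partitions is the least number of disagreeing labels over all relabelings. Put

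$$f(x,y)=e^{-\|x-y\|^2/(2\sigma^2)},\qquad f_{ij}=f(y_i,y_j),\qquad (f*\nu)(x)=\int f(x,y)\,\nu(dy).$$

Let $L_V$ be the Laplacian on $V\subset[n]$ with weights $f_{ij}$, and let $J$ be the matrix of ones. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 2.2 Clustering with unions of spanning trees

Each cluster carries $m$ rooted spanning trees. As in Zheng, Duan and Roy (2024, Section 2.2), the root kernel is flat and each edge $(i,j)$ contributes a factor $f_{ij}$ to the likelihood. Repeated edges count with multiplicity. Orienting the edges along a breadth-first order makes the union a connected directed acyclic graph.

Given the graph, this likelihood is a Gaussian Markov random field. Its normalizing constant does not involve the data and can be regarded as part of the prior. Each configuration of trees receives the weight

$$\lambda_n^K e^{-\theta Q(\mathcal V)},\qquad Q(\mathcal V)=\frac1n\sum_{k=1}^K n_k^2,\qquad \theta\ge0 .$$

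### 2.3 Integrated posterior

By the matrix-tree theorem, the total weight of the rooted spanning trees on $V$ is

$$Z(V)=|V|\sum_{T}\prod_{(i,j)\in T}f_{ij}=\det(L_V+|V|^{-1}J).$$

Summing out the trees gives

$$\Pi_m(\mathcal V\mid y^{(n)})\propto\lambda_n^K\,e^{-\theta Q(\mathcal V)}\prod_{k=1}^K Z(V_k)^m. \tag{1}$$

We use (1) for all real $m\ge1$. The BSF is the case $m=1$, $\theta=0$. Placing the prior on labeled partitions would add a factor $K!\le n^K$, which affects none of the results.

## 3. Problem setup and main results

### 3.1 Label oracle

The pairs $(z_i^*,y_i)$ are i.i.d. The label $z_i^*$ equals $k\in[K_0]$ with probability $\pi_k>0$, and then $y_i\sim G_k$. None of these quantities depends on $n$. Let $\mathcal V^0=(V^0_1,\dots,V^0_{K_0})$ be the oracle partition. The mixture, the oracle membership probabilities and the Bayes error are

$$G=\sum_k\pi_kG_k,\qquad \eta_k=\pi_k\frac{dG_k}{dG},\qquad R^*=\int(1-\max_k\eta_k)\,dG .$$

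Write $A^r=\{x:\operatorname{dist}(x,A)<r\}$.

**Assumption 1 (connected components).** There are $r>0$ and $\kappa\in(0,1]$ such that $G_k(A^r\setminus A)\ge\kappa G_k(A)$ for every $k$ and every Borel set $A$ with $G_k(A)\le1/2$.

**Assumption 2 (smooth components).** Each $G_k$ has a positive $C^2$ density $g_k$ with $\|\nabla^2\log g_k\|\le\Lambda$.

**Remark 1.** Assumption 1 is a vertex expansion condition. It holds for every log-concave density, for every distribution with compact connected support, and for convolutions of these (Lemma S1.1). Both assumptions hold for nondegenerate Gaussian and skew-normal components.

Define the smoothing operator $Pu=f*(uG)/(f*G)$. We measure overlap by the log loss of the smoothed oracle,

$$\omega=-\sum_k\int\eta_k\log (P\eta_k)\,dG .$$

### 3.2 Main results

**Definition 3.1.** The association between $\mathcal V$ and the oracle partition is

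$$\mathrm A(\mathcal V)=\sum_{j,k}\left|\frac{|V_j\cap V^0_k|}{n}-\frac{|V_j|}{n}\frac{|V^0_k|}{n}\right| .$$

Clearly $d_H(\mathcal V,\mathcal V^0)/n\ge1-\max_k|V_k^0|/n-\mathrm A(\mathcal V)$. A partition with vanishing association is therefore no better than a single cluster.

**Theorem 3.2 (Failure with one tree).** *Suppose Assumptions 1 and 2 hold. Let $\alpha=1/\{16(p+1)^2\}$ and $\epsilon>0$. The following limits hold in probability.*

*(i) Conditionally on the cluster sizes,*

$$\sup_{\sigma\ge n^{-\alpha}}\ \max_{K\le n^{\alpha}}\ \max_{n_1,\dots,n_K}\Pi_1\big(\mathrm A(\mathcal V)>\epsilon\mid n_1,\dots,n_K,y^{(n)}\big)\to0 .$$

*(ii) For the BSF, that is for $\theta=0$,*

$$\sup_{\sigma>0}\ \max_{K\le n^{\alpha/2}}\Pi_1\big(\mathrm A(\mathcal V)>\epsilon\mid K,y^{(n)}\big)\to0 .$$

**Remark 2.** These conditional laws do not involve $\lambda_n$, and the suprema are taken after seeing the data. Part (ii) therefore covers every data-driven choice of $(\sigma,\lambda_n)$ and every hyperprior. Part (i) covers every prior that depends on the partition through its sizes. In particular, the penalty $\theta Q$ alone does not explain the next theorem.

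**Theorem 3.3 (Consistency with more than one tree).** *Suppose Assumption 1 holds, and fix $m>1$ and $\sigma>0$. Let $h=c(p,r/\sigma)\kappa^2$ be the constant of Lemma 5.3. Suppose that*

$$\frac{m\omega}{\pi_{\min}^2}<\theta\le\frac{(m-1)h}{36K_0} \tag{2}$$

*and*

$$\frac{\log(1/\lambda_n)}{\sqrt n}\to\infty,\qquad \frac{\log(1/\lambda_n)}{n}\to0. \tag{3}$$

*Then, for every $\epsilon>0$,*

$$\Pi_m\left(K=K_0,\ \ \frac{d_H(\mathcal V,\mathcal V^0)}{n}\le\frac{12m\,\omega}{(m-1)h}+\epsilon\ \Big|\ y^{(n)}\right)\to1\quad\text{in probability.}$$

**Remark 3.** Every cluster is counted in $K$, including singletons, and the prior does not bound $K$. Since $K_0\le1/\pi_{\min}$, a lower bound on the weights can replace $K_0$ in choosing $\theta$. Condition (3) is a subexponential penalty, for example $\lambda_n=\exp(-n^{2/3})$.

### 3.3 Limit of the posterior

For a measurable map $u$ from $\mathbb R^p$ to the probability vectors on $[K]$, let $\bar u_k=\int u_k\,dG$ and

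$$\mathcal F(u)=m\int \mathrm{KL}(u\,\|\,Pu)\,dG+(m-1)\int\mathrm{Ent}(u)\,dG+\theta\sum_k\bar u_k^2 . \tag{4}$$

Here KL is the Kullback–Leibler divergence and Ent is the Shannon entropy. Let $\mathcal M_K$ be the set of minimizers of $\mathcal F$.

**Theorem 3.4 (Variational limit).** *Suppose Assumption 1 holds, and fix $K,m,\sigma,\theta$. Almost surely the following is true. Let $t_{n,i}$ be any marks in a finite set, possibly depending on the sample, such that $n^{-1}\sum_i\delta_{(y_i,t_{n,i})}$ converges weakly to some $H$ along a subsequence. Let $z_1,\dots,z_n$ label a draw from $\Pi_m(\cdot\mid K,y^{(n)})$. Then along that subsequence, with posterior probability tending to one, $n^{-1}\sum_i\delta_{(y_i,t_{n,i},z_i)}$ lies in any given weak neighborhood of*

$$\{H(dy,dt)\,u_z(y):u\in\mathcal M_K\}.$$

Formula (4) explains the transition. At $m=1$, any cluster proportions can be reached with no divergence cost by a constant $u$, that is, by labels that ignore the data. For $m>1$ such labels pay an entropy cost.

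## 4. Concrete examples

Throughout this section, $m>1$ is fixed and $\lambda_n$ satisfies (3).

### 4.1 Components of unknown shape

**Theorem 4.1 (Near-Bayes misclassification).** *Fix $p,m,r,\kappa,\Lambda$, a number $\underline\pi>0$, and $\epsilon\in(0,1)$. There are positive $\sigma,\theta,R_0,C$, depending only on these, with the following property. For every mixture satisfying Assumptions 1 and 2 with $\pi_{\min}\ge\underline\pi$ and $R^*\le R_0$,*

$$\Pi_m\big(K=K_0,\ d_H(\mathcal V,\mathcal V^0)/n\le C(R^*)^{1-\epsilon}\mid y^{(n)}\big)\to1\quad\text{in probability.}$$

The next result covers interlocking clusters, such as noisy concentric or linked rings.

**Corollary 4.2 (Noisy shapes).** *Let $X_1,\dots,X_{K_0}$ have disjoint compact connected supports. Suppose that for some $a,c>0$, $\Pr(\|X_k-x\|<t)\ge ct^a$ for all $t\le1$ and all $x$ in the support of $X_k$. Let $G_k$ be the law of $X_k$ plus independent $\mathrm N(0,v^2I)$ noise. For every sufficiently small fixed $v$, Theorem 3.3 applies with $\sigma=v$ and a suitable $\theta$, and gives a misclassification rate of at most $e^{-c'/v^2}$, with $c'>0$ free of $v$.*

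These mixtures also satisfy Assumption 2, because $\nabla^2\log g_k(y)=v^{-4}\operatorname{Cov}(X_k\mid y)-v^{-2}I$. The BSF thus fails on all of them when $K_0\ge2$.

### 4.2 Bayes error and calibration for Gaussian components

Let $G_k=\mathrm N(\mu_k,I)$ and $\pi_k=1/K_0$, with $K_0\ge2$, and put $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|$. Assumption 1 holds with $r=1$ and $\kappa=1/3$.

Condition the posterior on $K=K_0$, which under Theorem 3.3 is the posterior mode of $K$ with probability tending to one. Let $\hat z\in[K_0]^n$ minimize the posterior expectation of $d_H(\hat z,\mathcal V)$. Label each draw to agree with $\hat z$ as much as possible, and let $\hat\eta_{ik}$ be the posterior probability that point $i$ has label $k$. For comparison with the oracle, the label names are permuted once so that $\hat z$ best matches $z^*$.

**Theorem 4.3 (Bayes error and calibration).** *Fix $p$, $K_0$, $0<\sigma\le1$ and $0<\theta\le(m-1)h/(36K_0)$. Let*

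$$\beta=\frac m{1+\sigma^2},\qquad \eta^{(\beta)}_k=\frac{\eta_k^\beta}{\sum_l\eta_l^\beta}.$$

*For every $\epsilon>0$ there is $\Delta_0$ such that, for any fixed means with $\Delta\ge\Delta_0$, with probability tending to one,*

$$\frac1n\sum_{i=1}^n\big\|\hat\eta_i-\eta^{(\beta)}(y_i)\big\|_1\le\epsilon R^*,\qquad \frac{d_H(\hat z,\mathcal V^0)}n\le(1+\epsilon)R^*.$$

**Remark 4.** The oracle's own average uncertainty is $R^*$, so this is the scale on which calibration is meaningful. When $\sigma^2=m-1$ we have $\eta^{(\beta)}=\eta$. Thus two trees, with bandwidth equal to the noise level, reproduce the oracle membership probabilities.

## 5. Proof sketch and useful techniques

Let $d_i(V)=\sum_{j\in V}f_{ij}$, including $f_{ii}=1$ when $i\in V$, and let $d_i=d_i([n])$. For a partition $\mathcal U$ of $W\subset[n]$, define the energy

$$\mathcal E_W(\mathcal U)=\sum_{U\in\mathcal U}\sum_{i\in U}\log\frac{d_i(W)}{d_i(U)},\qquad \mathcal E=\mathcal E_{[n]} .$$

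Lemma 5.1 shows that each tree contributes a factor of roughly $e^{-\mathcal E}$ to (1). Lemma 5.2 shows that one such factor almost exactly offsets the number of partitions. With one tree, nothing is left to favor the oracle partition. With $m>1$, the remaining factor $e^{-(m-1)\mathcal E}$ penalizes cuts through a component, and Lemma 5.3 quantifies the penalty. The theorems are proved in the Supplement.

### 5.1 Bounding the determinants

Let $D$ be the diameter of the sample, and put $b=\log n+e^{p/2}(2+D/\sigma)^{p+2}$.

**Lemma 5.1.** *For every nonempty $V\subset[n]$,*

$$e^{-b}\prod_{i\in V}d_i(V)\le Z(V)\le\prod_{i\in V}d_i(V).$$

*Proof.* The Gaussian kernel is positive definite, so the stochastic matrix $(f_{ij}/d_i(V))_{i,j\in V}$ has eigenvalues $1=x_1\ge x_2\ge\dots\ge0$. All principal cofactors of $L_V$ equal $Z(V)/|V|$. Summing the principal cofactors of $\operatorname{diag}(d_i(V))^{-1}L_V$ gives

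$$Z(V)=\prod_{i\in V}d_i(V)\cdot\frac{|V|}{\sum_{i\in V}d_i(V)}\cdot\prod_{j\ge2}(1-x_j).$$

The middle factor lies in $[1/n,1]$, which proves the upper bound.

Put $t=D^2/(2\sigma^2)$. Every entry of the stochastic matrix is at least $e^{-t}/|V|$, so $x_2\le1-e^{-t}$. By convexity, $-\log(1-x_j)\le(1+t)x_j$ for $j\ge2$. The sample meets at most $(2+D/\sigma)^p$ grid cubes of side $\sigma$, and $f_{ij}\ge e^{-p/2}$ within a cube. Hence

$$\sum_jx_j=\sum_{i\in V}1/d_i(V)\le e^{p/2}(2+D/\sigma)^p,$$

and the lower bound follows. ∎

### 5.2 Summing over partitions

**Lemma 5.2.** *(i) The sum of $e^{-\mathcal E_W(\mathcal U)}$ over the partitions of $W$ into $K$ clusters is at most $e^{2bK}$.*

*(ii) The sum of $e^{-\mathcal E}$ over the labelings in $[K]^n$ with any prescribed positive sizes $n_1,\dots,n_K$ is at least $(n+1)^{-K}$.*

*Proof.* (i) Apply the matrix-tree theorem after joining an extra vertex to all of $W$ with weight $x$. This gives

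$$\sum_{\mathcal U}x^{|\mathcal U|}\prod_{U\in\mathcal U}Z(U)=\det(L_W+xI)=xZ(W)\prod_{j\ge2}(1+x/\nu_j),$$

where the $\nu_j$ are the nonzero eigenvalues of $L_W$. With $t$ as above, $\nu_j\ge|W|e^{-t}$. The coefficient of $x^K$ is therefore at most $Z(W)e^{t(K-1)}$. Lemma 5.1 gives $e^{-\mathcal E_W(\mathcal U)}\le e^{bK}\prod_UZ(U)/Z(W)$, and $t\le b$.

(ii) Let $V$ be a uniformly random subset of size $n_k$. Since $f_{ij}\le f_{ii}$, exchanging $i$ and $j$ shows that

$$\mathbb E\frac{1\{i\in V\}}{d_i(V)}\le\mathbb E\frac{1\{j\in V\}}{d_i(V)} .$$

Multiplying by $f_{ij}$ and summing over $j$ yields $\mathbb E[d_i/d_i(V)\mid i\in V]\le n/n_k$. By Jensen's inequality, a uniformly random labeling with the given sizes has mean energy at most $\sum_kn_k\log(n/n_k)$. By Jensen's inequality again, the sum in (ii) is at least

$$\binom{n}{n_1,\dots,n_K}\prod_k(n_k/n)^{n_k}\ge(n+1)^{-K}.\qquad∎$$

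### 5.3 Expansion of the sample

Tile $\mathbb R^p$ by half-open cubes $q$ of side $r$. Write $q\approx q'$ if their closures meet, which includes $q=q'$. Let $N_q(S)=\#\{i\in S:y_i\in q\}$, let $n_{\min}=\min_k|V_k^0|$, and put

$$s_k=\sum_q|N_q(V_k^0)-n\pi_kG_k(q)|,\qquad s=\sum_ks_k .$$

**Lemma 5.3.** *Under Assumption 1 there is $h=c(p,r/\sigma)\kappa^2>0$ such that*

$$\sum_{i\in S}\frac{d_i(W\setminus S)}{d_i(W)}\ge h|S|-s$$

*for $S\subset W$ in either of two cases: (i) $W=V_k^0$ and $|S|\le|W|/2$; (ii) $W=[n]$ and $|S|\le n_{\min}/2$.*

*Proof. Step 1: boundaries of unions of cubes.* Let $\mu=n\pi_kG_k$. For a union $A$ of cubes, let $\partial(A)$ be the sum of $\min\{\mu(q),\mu(q')\}$ over pairs $q\approx q'$ with $q\subset A$ and $q'\subset A^c$. We claim that

$$\partial(A)\ge\tfrac\kappa2\min\{\mu(A),\mu(A^c)\}. \tag{5}$$

By symmetry, assume $G_k(A)\le1/2$. Mark a lighter cube in each such pair, and let $B$ be the union of the marked cubes, so that $\mu(B)\le\partial(A)$. Put $A'=A\setminus B$. Any cube outside $A'$ that touches $A'$ is marked, so $(A')^r\setminus A'\subset B$. Assumption 1 gives $\partial(A)\ge\kappa\mu(A')\ge\kappa\{\mu(A)-\partial(A)\}$, which implies (5).

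*Step 2: passing to the sample.* Put

$$T=\sum_{q\approx q'}\min\{N_q(S),N_{q'}(W\setminus S)\},$$

summing over ordered pairs. In case (i), let $A$ be the union of the cubes in which $S$ holds a strict majority of $W$. The terms with $q=q'$ sum to $T_0=|S\,\triangle\,\{i\in W:y_i\in A\}|$. The terms with $q\subset A$ and $q'\subset A^c$ sum to at least $\{\partial(A)-3^ps_k\}/2$. Also $\min\{\mu(A),\mu(A^c)\}\ge|S|-T_0-s_k$. Thus (5) gives $T\ge\kappa|S|/4-3^ps_k$.

In case (ii), apply this bound to each $S\cap V_k^0$ and add, using superadditivity of the minimum. In both cases,

$$T\ge\kappa|S|/4-3^ps. \tag{6}$$

*Step 3: passing to the kernel.* Let $t_q=\min\{N_q(S),\max_{q'\approx q}N_{q'}(W\setminus S)\}$, so that $3^{-p}T\le\sum_qt_q\le|S|$. For $y_i\in q$,

$$d_i(W\setminus S)\ge f_0t_q,\qquad d_i(S)\le a_q:=\sum_{j\in S}\sup_{x\in q}f(x,y_j),$$

where $f_0=e^{-2pr^2/\sigma^2}$. Moreover $\sum_qa_q\le F|S|$, with $F=\sup_y\sum_q\sup_{x\in q}f(x,y)<\infty$. By the Cauchy–Schwarz inequality,

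$$\sum_{i\in S}\frac{d_i(W\setminus S)}{d_i(W)}\ge\sum_q\frac{f_0t_q^2}{a_q+t_q}\ge c_0\frac{T^2}{|S|},\qquad c_0=\frac{f_0}{9^p(F+1)} .$$

Finally, $T^2/|S|\ge\kappa T/2-\kappa^2|S|/16$. Together with (6), this proves the lemma with $h=c_0\kappa^2/16$. ∎

## 6. Discussion

For overlapping clusters, the choice of graph decides whether graphical model-based clustering works, and trees lie exactly at the boundary $m=1$. Several questions remain.

First, Theorem 3.2 concerns posterior draws under a common bandwidth. It does not rule out good point estimates obtained by further processing, such as those reported in the simulations of Zheng, Duan and Roy (2024).

Second, the constant $h$ deteriorates exponentially with $p$, and the window (2) is conservative. A data-driven choice of $\theta$ would be useful.

Third, Theorem 4.3 lets $\Delta$ grow after $n$. We do not prove that the error equals $R^*$ exactly at a fixed separation.

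Finally, the posterior (1) uses the same determinants as the BSF, but we prove no mixing bound for a sampler.

## Supplement

### S1. Two auxiliary lemmas

**Lemma S1.1.**

*(a) Under Assumption 1 there are points $x_k$ with $G_k(\|x-x_k\|>t)\le Ce^{-ct}$, where $c,C$ depend only on $(p,r,\kappa)$. Consequently $\sum_qG_k(q)^{1/2}\le C$, $s=O_P(\sqrt n)$, and $D=O(\log n)$ almost surely.*

*(b) A density with Poincaré constant $C_P$ satisfies Assumption 1 with $\kappa=r^2/(r^2+2C_P)$.*

*(c) A distribution with compact connected support satisfies Assumption 1 for every $r$. One may take $\kappa$ to be the infimum of the masses of open balls of radius $r/4$ centered in the support.*

*(d) If two distributions satisfy Assumption 1 with $(r,\kappa)$, their convolution satisfies it with $(r,\kappa/8)$.*

Every log-concave density has $C_P<\infty$ (Bobkov, 1999), and $\mathrm N(0,v^2I)$ has $C_P=v^2$.

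*Proof.* (a) Apply the assumption to coordinate half-spaces beyond a median. Each step of length $r$ divides the tail by at least $1+\kappa$. For the claim on $s$, use $\mathbb Es_k\le\sqrt n\sum_qG_k(q)^{1/2}$.

(b) Let $x=G_k(A^r\setminus A)$. The Poincaré inequality for $(1-\operatorname{dist}(\cdot,A)/r)_+$ gives $G_k(A)(1/2-x)\le C_Px/r^2$. Rearrange, using $G_k(A)\le1/2$.

(c) Cover the support by finitely many such balls. Their intersection graph is connected, and we may assume that $A$ is a nonempty subset of the support. If every ball meets $A$, then $A^r$ contains the support. Otherwise some ball missing $A$ intersects one meeting $A$, and so lies in $A^r\setminus A$.

(d) If $G_k(A)>1/2$, apply the assumption to $(A^r)^c$. This shows that $G_k(A^r\setminus A)\ge\frac\kappa2G_k(A)G_k(A^c)$ for all $A$. Let $X$ and $\xi$ be independent with the two given laws, and put

$$\phi(x)=\Pr(x+\xi\in A),\qquad\phi^+(x)=\Pr(x+\xi\in A^r).$$

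The inequality for $\xi$ gives $\phi^+-\phi\ge\frac\kappa2\phi(1-\phi)$. Since $\{\phi>t\}^r\subset\{\phi^+>t\}$, the inequality for $X$ gives

$$\mathbb E(\phi^+-\phi)(X)\ge\frac\kappa2\int_0^1\Pr(\phi(X)>t)\Pr(\phi(X)\le t)\,dt\ge\frac\kappa2\operatorname{Var}\phi(X).$$

Averaging the two bounds yields $\mathbb E(\phi^+-\phi)\ge\frac\kappa4\mathbb E\phi\,(1-\mathbb E\phi)$. ∎

**Lemma S1.2.** *For a subprobability measure $\nu$, let $\mathcal H(\nu)=\int\log(f*\nu)\,d\nu$, with $\mathcal H(0)=0$. If $\nu_n\to\nu$ weakly and $\|x\|^2$ is uniformly integrable under $(\nu_n)$, then $\mathcal H(\nu_n)\to\mathcal H(\nu)$.*

*Proof.* Let $M_n$ be the mass of $\nu_n$. Jensen's inequality gives

$$0\ge\log(f*\nu_n)(x)\ge\log M_n-\sigma^{-2}\Big(\|x\|^2+M_n^{-1}\int\|y\|^2d\nu_n\Big).$$

If $\nu=0$, integrate this bound. Otherwise $f*\nu_n\to f*\nu>0$ uniformly on compact sets, and the bound controls the tails. ∎

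For a labeling $z$, put $\nu_k=n^{-1}\sum_{z_i=k}\delta_{y_i}$. Then

$$\mathcal E(z)/n=\mathcal H\Big(\sum_k\nu_k\Big)-\sum_k\mathcal H(\nu_k). \tag{S1}$$

In particular, $\mathcal E(\mathcal V^0)/n\to\omega$ almost surely for fixed $\sigma$.

### S2. Proofs of the main results and examples

**Proof of Theorem 3.2(i).** Let $a=1/(p+1)$, so that $\alpha=a^2/16$. All estimates below are uniform in $\sigma\ge n^{-\alpha}$, in $K\le n^\alpha$ and in the sizes.

*Step 1: profiles.* Put two indices in the same group if their true labels agree and their points share a grid cube of side $n^{-a}$. There are $M\le n^{1-a+o(1)}$ groups. If $j,j'$ share a group, then for every $i$,

$$f_{ij}\le e^\gamma f_{ij'},\qquad\gamma=\sqrt p\,Dn^{-a}/\sigma^2\le n^{-a+2\alpha+o(1)}.$$

The profile $u$ of a labeling $z$ records the proportion $u_k(i)$ of label $k$ in the group of $i$. There are at most $(n+1)^{KM}$ profiles. Define

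$$v_k(i)=\frac1{d_i}\sum_jf_{ij}u_k(j),\qquad \mathcal D(u)=\frac1{2n^2}\sum_{i,j}f_{ij}\|u(i)-u(j)\|_2^2 .$$

Every $z$ with profile $u$ satisfies $e^{-\mathcal E(z)}\le e^{n\gamma}\prod_iv_{z_i}(i)$. For fixed $u$, this product is the law of independent labels with marginals $v(i)$.

*Step 2: rough profiles are unlikely.* Let $\tilde d_i$ be the least degree in the group of $i$, so that $0\le d_i-\tilde d_i\le\gamma n$. The statistic $\sum_i(\tilde d_i/n)u_{z_i}(i)$ has summands in $[0,1]$. On labelings with profile $u$, it exceeds its mean under the product law by

$$\sum_i\frac{\tilde d_i}n\sum_ku_k(i)\{u_k(i)-v_k(i)\}\ge n\{\mathcal D(u)-\gamma\}.$$

Hoeffding's inequality now bounds the total weight of these labelings. Lemmas 5.1 and 5.2(ii) bound the normalizing constant. For large $n$ we obtain

$$\Pi_1\big(\mathcal D(u)>2n^{-a/4}\mid n_1,\dots,n_K,y^{(n)}\big)\le e^{bK+n\gamma}(n+1)^{K(M+1)}e^{-2n^{1-a/2}} .$$

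This tends to zero, because $bK\le n^{(p+3)\alpha+o(1)}$ and $n\gamma+KM\log n\le n^{1-a+2\alpha+o(1)}$.

*Step 3: the other profiles are nearly constant.* Fix a cube $B$ of integer side with $G(B)>1-\epsilon/8$. Divide it into $N\asymp n^{p\alpha}$ tiles of side $1/\lceil n^\alpha\rceil$. The density is bounded below on $B$. By Chernoff's bound, with probability tending to one every tile contains at least $cn/N$ points.

Points in equal or adjacent tiles have $f_{ij}\ge e^{-2p}$. The average of $\|u(i)-u(j)\|_2^2$ over such a pair of tiles is therefore at most $CN^2\mathcal D(u)$. Join any two tiles by a path of at most $N$ steps and choose a uniform sample point in each tile on it. By the Cauchy–Schwarz inequality, the average over the two end tiles is at most $CN^4\mathcal D(u)$.

The groups refine $\mathcal V^0$, so $|V_l\cap V_k^0|=\sum_{i\in V_k^0}u_l(i)$. Consequently

$$\mathrm A(\mathcal V)\le\frac1{n^2}\sum_{i,j}\|u(i)-u(j)\|_1\le\{CKN^4\mathcal D(u)\}^{1/2}+\frac{4\,\#\{i:y_i\notin B\}}{n}. \tag{S2}$$

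Since $(4p+1)\alpha<a/4$, the right side is below $\epsilon$ for large $n$ when $\mathcal D(u)\le2n^{-a/4}$. ∎

**Proof of Theorem 3.2(ii).** By part (i), we may assume $\sigma<n^{-\alpha}$. Put $\delta=n^{-\alpha}\log n$, and call a point isolated if all others are at distance at least $2\delta$.

*Step 1: there are many isolated points.* The mixture density $g$ is continuous and positive, and $G$ has exponential tails. Hence there is $x_n$ with $\|x_n\|\le C\log n$ and $g(x_n)=1/(n\delta^p)$. Assumption 2 gives $\|\nabla\log g(x)\|\le C(1+\|x\|)$, so $g\asymp1/(n\delta^p)$ within distance $1/\log n$ of $x_n$.

This region contains at least $c(n^\alpha/\log^2n)^p$ disjoint balls of radius $3\delta$, each of mass comparable to $1/n$. For each ball, consider the event that it contains exactly one point, lying within $\delta$ of its center. These events have probabilities bounded below. By the multinomial formula, the probability of any two is at most $1+O(1/n)$ times the product. Chebyshev's inequality gives more than $n^{\alpha/2}$ isolated points, with probability tending to one.

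*Step 2: exchanging edges.* Given $K$, a forest has posterior probability proportional to $\prod_kn_k\prod_{(i,j)}f_{ij}$. If $K\le n^{\alpha/2}$, some isolated point is not a singleton, so the forest has an edge of length at least $2\delta$.

Suppose two points within distance $\delta$ lie in different trees. Join them and delete a long edge. The result is a forest with $K$ trees, whose weight is at least $e^{3\delta^2/(2\sigma^2)}/(2n)$ times the original weight. Each forest arises in this way from at most $n^4$ others. The event thus has posterior probability at most $2n^5e^{-\frac32\log^2n}\to0$.

The tiles of part (i) are all occupied, so the points of $B$ are connected by steps shorter than $\delta$. They therefore lie in one cluster with posterior probability tending to one. The first inequality in (S2), with $u(i)$ the indicator vector of $z_i$, gives $\mathrm A(\mathcal V)<\epsilon$. ∎

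**Proof of Theorem 3.3.** Write $\ell=\log(1/\lambda_n)$, $\mathcal E_0=\mathcal E(\mathcal V^0)$ and $Q_0=Q(\mathcal V^0)$. By Lemma S1.1(a), $b+s=o_P(\ell)$. Fix any $\omega'>\omega$ with $m\omega'<\theta\pi_{\min}^2$. The statements below hold with probability tending to one.

*Step 1: an oracle inequality.* Consider the inequality

$$(m-1)\mathcal E(\mathcal V)+\theta\{Q(\mathcal V)-Q_0\}\le m\mathcal E_0+n\omega'/2 . \tag{S3}$$

If $\mathcal V$ violates it, Lemma 5.1 gives

$$\frac{\Pi_m(\mathcal V\mid y^{(n)})}{\Pi_m(\mathcal V^0\mid y^{(n)})}\le\exp\{(\ell+mb)K_0-n\omega'/2-\ell K-\mathcal E(\mathcal V)\}.$$

By Lemma 5.2(i), the total posterior probability of such partitions is at most

$$e^{(\ell+mb)K_0-n\omega'/2}\sum_{K\ge1}e^{-(\ell-2b)K}\to0 .$$

*Step 2: partitions satisfying (S3) are close to the oracle.* Among the pieces $V_j\cap V_k^0$ of $V_k^0$, choose a largest and call it the core. Let $e_k$ count the points of $V_k^0$ outside its core, and put $e_*=\sum_ke_k$.

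There is a union $S_k$ of pieces with $e_k/3\le|S_k|\le|V_k^0|/2$. If the core has at least half of $V_k^0$, take all the other pieces. Otherwise, add pieces in decreasing order of size until they cover a third of $V_k^0$. They then cover at most two thirds, and we take the smaller of this union and its complement.

For $i\in S_k$, the cluster $V(i)$ containing $i$ is disjoint from $V_k^0\setminus S_k$. Hence

$$\log\frac{d_i}{d_i(V(i))}\ge\frac{d_i(V_k^0\setminus S_k)}{d_i}\ge\frac{d_i(V_k^0\setminus S_k)}{d_i(V_k^0)}-\log\frac{d_i}{d_i(V_k^0)} .$$

Summing and using Lemma 5.3(i),

$$\mathcal E(\mathcal V)\ge he_*/3-K_0s-\mathcal E_0 .$$

Let $\chi=1$ if two cores share a cluster, and $\chi=0$ otherwise. Moving one point changes $Q$ by at most $2$. Moving all $e_*$ points to their cores produces a coarsening of $\mathcal V^0$. Therefore

$$Q(\mathcal V)-Q_0\ge-2e_*+2\chi n_{\min}^2/n .$$

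Insert both bounds into (S3). Using (2), $\mathcal E_0/n\to\omega$ and $n_{\min}/n\to\pi_{\min}$, we get

$$\frac{(m-1)h}6e_*+2\chi\theta\pi_{\min}^2n\le2m\omega'n .$$

It follows that $\chi=0$, so $K\ge K_0$, and that

$$d_H(\mathcal V,\mathcal V^0)\le e_*\le\frac{12m\omega'}{(m-1)h}\,n\le\frac{\pi_{\min}n}3\le\frac{n_{\min}}2 .$$

*Step 3: there are no extra clusters.* Suppose $\mathcal V$ satisfies (S3) and $K=K_0+j$ with $j\ge1$. Let $A_1,\dots,A_{K_0}$ be the clusters containing the cores, and let $S$ be the union of the others. Then $|S|\le e_*\le n_{\min}/2$. By Lemma 5.3(ii), some $k$ satisfies

$$\sum_{i\in S}d_i(A_k)/d_i\ge(h|S|-s)/K_0 .$$

Put $W=A_k\cup S$. Let $\mathcal U$ be the partition of $W$ into $j+1$ clusters induced by $\mathcal V$, and let $\mathcal V'$ be obtained from $\mathcal V$ by merging them. Then

$$\mathcal E_W(\mathcal U)\ge\sum_{i\in S}\frac{d_i(A_k)}{d_i(W)}\ge\frac{h|S|-s}{K_0},\qquad Q(\mathcal V')-Q(\mathcal V)\le2|S| .$$

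Since $2\theta\le(m-1)h/K_0$, Lemma 5.1 gives

$$\frac{\Pi_m(\mathcal V\mid y^{(n)})}{\Pi_m(\mathcal V'\mid y^{(n)})}\le e^{-\ell j+2\theta|S|+mb-m\mathcal E_W(\mathcal U)}\le e^{-\ell j+m(b+s)-\mathcal E_W(\mathcal U)} .$$

The triple $(\mathcal V',W,\mathcal U)$ determines $\mathcal V$. Sum over $\mathcal U$ by Lemma 5.2(i), then over the $K_0$ choices of $W\in\mathcal V'$, and then over $\mathcal V'$. The total posterior probability of these partitions is at most

$$K_0\,e^{m(b+s)}\sum_{j\ge1}e^{-\ell j+2b(j+1)}\to0 .$$

Taking $\omega'$ close to $\omega$ completes the proof. ∎

**Proof of Theorem 3.4.** We use the conditional form of Sanov's theorem, a special case of Dawson and Gärtner (1987, Theorem 3.5). Suppose the empirical measures of a deterministic array $x_{n,i}$ in a Polish space converge weakly to $H$, and the $z_i$ are i.i.d. uniform on $[K]$. Then $n^{-1}\sum_i\delta_{(x_{n,i},z_i)}$ satisfies a large deviation principle in the weak topology. Its good rate function is

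$$I(\nu)=\log K-\int\mathrm{Ent}(u)\,dH\quad\text{if }\nu=H(dx)u_z(x),$$

and $I(\nu)=\infty$ if $\nu$ is not of this form.

Apply this to $x_{n,i}=(y_i,t_{n,i})$. Consider the measures whose $x$-marginal is $H$ or one of the empirical measures in the subsequence. They form a compact set, on which $\|y\|^2$ is uniformly integrable by the strong law. By (S1) and Lemma S1.2, $(m\mathcal E+\theta Q)/n$ extends to a continuous function $\Phi$ on this set. By Varadhan's lemma, the law on labelings proportional to $e^{-n\Phi}$ satisfies a large deviation principle with rate $I+\Phi-\min(I+\Phi)$.

Under this law, all $K$ labels are used with probability $e^{-o(n)}$. Indeed, mixing a minimizer with a small proportion of uniform labels shows that $I+\Phi$ has the same infimum on the open set where every label has positive mass. By Lemma 5.1, the randomly labeled posterior agrees with the law conditioned on this event, up to a factor $e^{\pm mbK}=e^{o(n)}$. It therefore concentrates near the minimizers of $I+\Phi$. That set is invariant under relabeling, so the labeling rule is immaterial.

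Finally, $\Phi$ does not involve the marks and entropy is strictly concave. Hence a minimizing $u$ depends on $y$ alone. For such $u$, $I+\Phi=\log K+\mathcal F(u)$. ∎

**Proof of Theorem 4.1.** Choose $\sigma$ so that $\gamma:=\Lambda\sigma^2/(1-\Lambda\sigma^2)=\epsilon/2$. Fix $x$ and write $w=\nabla\log g_k(x)$. Then

$$|\log g_k(x+v)-\log g_k(x)-w^\top v|\le\Lambda\|v\|^2/2 .$$

Integrating the lower bound over $v$ gives $g_k(x)e^{\|w\|^2/(2\Lambda)}\le(\Lambda/2\pi)^{p/2}$. Integrating both bounds against the kernel then gives

$$c\,g_k(x)\le(f*G_k)(x)\le Cg_k(x)e^{\gamma\|w\|^2/(2\Lambda)}\le Cg_k(x)^{1-\gamma}.$$

Consequently,

$$\omega\le\sum_{k\ne l}\int g_k\log\big(1+Cg_l^{1-\gamma}/g_k\big)\le C\sum_{k\ne l}\int\min(g_k,g_l)^{1-\gamma}.$$

For the last step, use $\log(1+t)\le t$ where $g_l\le g_k$. Elsewhere, use $\log(1+t)\le Ct^\gamma$ and $g_l\le C$.

We have $\int\min(g_k,g_l)\le R^*/\underline\pi$. Lemma S1.1(a) gives $\int g_k^{1/2}\le r^{p/2}\sum_qG_k(q)^{1/2}\le C$. By Hölder's inequality, $\omega\le C(R^*)^{1-2\gamma}=C(R^*)^{1-\epsilon}$.

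Take $\theta=(m-1)h\underline\pi/36$, and take $R_0$ small enough for (2). Theorem 3.3 gives the result, since $R^*>0$ if $K_0\ge2$, while $K=K_0=1$ forces $d_H=0$. ∎

**Proof of Corollary 4.2.** Take $r=\sigma=v$. Lemma S1.1(b)–(d) gives $\kappa\ge cv^a$, hence $h\ge cv^{2a}$. Let $\delta>0$ be the least distance between the supports. At $y=X_k+v\xi$, with $\xi$ standard Gaussian,

$$(f*G_k)(y)\ge cv^ae^{-\|\xi\|^2},\qquad (f*G_l)(y)\le e^{-(\delta/v-\|\xi\|)_+^2/4}\quad(l\ne k).$$

If $\|\xi\|\le\delta/(4v)$, then $-\log P\eta_k(y)\le Cv^{-a}e^{-c/v^2}$. In all cases, $-\log P\eta_k(y)\le C\{1+\log(1/v)+\|\xi\|^2\}$. Gaussian tail bounds give $\omega\le e^{-c/v^2}$ for small $v$. Thus (2) holds with $\theta=(m-1)h/(36K_0)$, and $\omega/h$ is exponentially small in $1/v^2$. ∎

**Proof of Theorem 4.3.** Constants in this proof do not depend on the means. Put

$$\rho=e^{-\Delta^2/8},\qquad\tau=\frac1{1+\sigma^2}\in[\tfrac12,1),\qquad a=f*G,\qquad w=P\eta .$$

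The closest pair of means gives $R^*\ge c\rho/\Delta$. Since $f*G_k$ is a constant multiple of $g_k^\tau$, we have $w_k\propto g_k^\tau$. The inequality $\log(1+x^\tau)\le\sqrt x$ gives

$$\omega\le\max_k\sum_{l\ne k}\int\sqrt{g_kg_l}\le K_0\rho .$$

So Theorem 3.3 applies for large $\Delta$. In Steps 1 and 2, let $u\in\mathcal M_{K_0}$ satisfy

$$1-\sum_k\int u_k\eta_k\,dG\le C\rho . \tag{S4}$$

This implies $\int\|u-\eta\|_1\,dG\le C\rho$, and hence $|\bar u_k-1/K_0|\le C\rho$.

*Step 1: the stationarity equation.* Define

$$a_k=f*(u_kG),\qquad\psi_k(x)=\int f(x,y)\frac{u_k(y)}{a_k(y)}\,G(dy).$$

The integral of $u_k/a_k$ against $G$ over a cube of side $\sigma$ is at most $e^{p/2}$. Hence $\psi_k\le C$. Let $v$ be the probability vector proportional to $a_k^me^{m\psi_k-2\theta\bar u_k}$. For a ball $B$, put $\delta=(v-u)1_B$.

The right derivative of $t\mapsto\mathcal H((u_k+t\delta_k)G)$ at zero is $\int\delta_k(\log a_k+\psi_k)\,dG$. This uses that $a_k$ is bounded below on $B$, and monotone convergence for $t^{-1}\log\{1+t\,f*(\delta_kG)/a_k\}$. Up to a constant,

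$$\mathcal F(u)=-\int\mathrm{Ent}(u)\,dG-m\sum_k\mathcal H(u_kG)+\theta\sum_k\bar u_k^2 .$$

Concavity of entropy therefore gives

$$0\le\limsup_{t\downarrow0}\frac{\mathcal F(u+t\delta)-\mathcal F(u)}t\le-\int_B\mathrm{KL}(u\,\|\,v)\,dG .$$

Thus $u=v$ almost everywhere, that is,

$$u_k\propto(Pu_k)^m\,e^{m\psi_k-2\theta\bar u_k}. \tag{S5}$$

In particular $u_k\le C(Pu_k)^m\le Ca_k/a$. With $g$ the mixture density and $\tau<1$, this improves the bound on $\psi_k$ to

$$\psi_k(x)\le C\int f(x,y)\frac{g(y)}{a(y)}\,dy\le C\sum_le^{-c\|x-\mu_l\|^2}=:\Psi(x).$$

*Step 2: solving the equation to first order.* Since $f\le1$, we have $|a_k-aw_k|\le C\rho$. Hence $\|Pu-w\|_1\le\zeta:=\min(2,C\rho/a)$.

Let $S(x)_l=x_l^m/\sum_jx_j^m$, so that $S(w)=\eta^{(\beta)}$. On the simplex, the denominator lies in $[K_0^{1-m},1]$. The mean value theorem and Young's inequality give, for any $\epsilon'\in(0,1)$,

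$$|S(Pu)_l-\eta^{(\beta)}_l|\le C\zeta(w_l+\zeta)^{m-1}\le\epsilon'\eta_l^{(\beta)}+C_{\epsilon'}\zeta^m .$$

By (S5), $|u_l-S(Pu)_l|\le C(\Psi+\rho)S(Pu)_l$. Combining these,

$$|u_l-\eta_l^{(\beta)}|\le C(\epsilon'+\Psi+\rho)\,\eta^{(\beta)}_l+C_{\epsilon'}\zeta^m . \tag{S6}$$

Choose $0<\gamma\le m-1$ with $(1+\gamma)\tau<1$. Then

$$\int\zeta^m\,dG\le C\rho^{1+\gamma}\int g\,a^{-1-\gamma}\le C\rho^{1+\gamma}.$$

Both $u$ and $\eta^{(\beta)}$ sum to one. On the Voronoi cell $\Omega_k$ of $\mu_k$, it therefore suffices to integrate (S6) for $l\ne k$. Let $d=\|\mu_k-\mu_l\|\ge\Delta$, and let $t\ge0$ be the distance to the bisector of $\mu_k$ and $\mu_l$. On $\Omega_k$,

$$g\le g_k,\qquad\eta_l^{(\beta)}\le e^{-\beta dt},\qquad\Psi\le Ce^{-c(d/2-t)^2}.$$

Under $G_k$, the density of $t$ is at most $\rho e^{dt/2}$. Since $\beta>1/2$,

$$\int_{\Omega_k}\eta_l^{(\beta)}\,dG\le C\rho/\Delta,\qquad\int_{\Omega_k}\Psi\,\eta_l^{(\beta)}\,dG\le C\rho e^{-c\Delta^2}.$$

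As $\epsilon'$ is arbitrary and $R^*\ge c\rho/\Delta$, we conclude that

$$\int\|u-\eta^{(\beta)}\|_1\,dG=o(R^*)\quad\text{as }\Delta\to\infty, \tag{S7}$$

uniformly over the minimizers satisfying (S4).

*Step 3: membership probabilities.* By Theorem 3.3, the optimality of $\hat z$ and the triangle inequality, $d_H(\hat z,\mathcal V^0)\le C\rho n$ with probability tending to one. Aligned draws therefore differ from $z^*$ in at most $C\rho n$ places, with posterior probability tending to one. By passing to subsequences, we may assume these limits hold almost surely.

Give point $i$ the mark consisting of $z_i^*$ and the signs $\varsigma_{ik}$ of $\hat\eta_{ik}-\eta_k^{(\beta)}(y_i)$. Along any further subsequence on which the marked empirical measures converge, Theorem 3.4 applies. By the previous paragraph, only minimizers satisfying (S4) occur in the limit. Now

$$\frac1n\sum_i\|\hat\eta_i-\eta^{(\beta)}(y_i)\|_1=\mathbb E\Big[\frac1n\sum_{i,k}\varsigma_{ik}\big(1\{z_i=k\}-\eta_k^{(\beta)}(y_i)\big)\ \Big|\ K=K_0,\,y^{(n)}\Big].$$

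The quantity in brackets is a bounded continuous function of the labeled empirical measure. Its value at a limit point is at most the integral in (S7). This proves the first claim.

*Step 4: the Bayes estimator.* Each $\hat z_i$ maximizes $\hat\eta_{i\cdot}$, since otherwise changing it would lower the posterior expected loss. Let $l=\hat z_i$, let $k$ maximize $\eta_\cdot(y_i)$, and put $x=\eta_l/\eta_k\le1$. At $y_i$,

$$\eta_k-\eta_l\le1-x\le2(1-x^\beta)\le2K_0(\eta^{(\beta)}_k-\eta^{(\beta)}_l)\le2K_0\|\hat\eta_i-\eta^{(\beta)}\|_1 .$$

Up to one of $K_0!$ permutations, $\hat z$ is a function of $y^{(n)}$. Given $y^{(n)}$, the $z_i^*$ are independent with laws $\eta(y_i)$. By Hoeffding's inequality,

$$\frac{d_H(\hat z,\mathcal V^0)}n\le\frac1n\sum_i\{1-\eta_{\hat z_i}(y_i)\}+o_P(1)\le R^*+\frac{2K_0}n\sum_i\|\hat\eta_i-\eta^{(\beta)}(y_i)\|_1+o_P(1).$$

The first claim, with $\epsilon/(4K_0)$ in place of $\epsilon$, completes the proof. ∎
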